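\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[comma]{natbib}
\usepackage{algorithm}
\newtheorem{prop}{Proposition}[section]
\newcommand{\MSE}{\mathrm{MSE}}

\begin{document}

\title{Optimal rates of consistency for the Narain-Horvitz-Thompson estimator under the cube method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the cube method, the accuracy of the Narain-Horvitz-Thompson estimator depends on the number $q$ of balancing variables and on the choice of directions in the flight phase. \citet{cha14} proves mean square consistency for the fast procedure with bounded $q$, and observes that his conditions exclude the general procedure. We prove a finite-sample variance inequality for the general procedure with uniformly distributed directions. Its constant is absolute, and it needs no condition on the balancing variables. For a variable with a bounded moment of order $r\in(2,\infty]$, the resulting mean square error is of order at most $n^{-1}+(q/n)^{2-2/r}$, and no implementation of the cube method has a better worst-case rate. For the fast procedure, the worst-case rate is shown to be exactly $q/n$.
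\end{abstract}

\section{Introduction}

The cube method \citep{dev04} draws a sample of average size $n$, with prescribed inclusion probabilities, which is approximately balanced on $q$ auxiliary variables. Its second-order inclusion probabilities are not tractable in general, so that even the order of magnitude of
\[
\MSE=E\{N^{-1}(\hat t_{y\pi}-t_y)\}^2
\]
is not obvious. Here $\hat t_{y\pi}$ is the \citet{nar51}--\citet{hor52} estimator of the total $t_y$ in a population of size $N$. \citet[Propositions 4.1 and 4.2]{cha14} obtains $\MSE=O(n^{-1})$ for the fast procedure of \citet{cha06}. He assumes that $q$ and the variable $y$ are bounded, and that the inclusion probabilities are bounded away from zero. If $q$ grows, his inequality gives $O(q^2/n)$. It gives no consistency for the general procedure, in which all the undecided units may move at each step.

Later results rely on a model, or on a different algorithm. \citet{dav24} bound the imbalances for growing $q$, and obtain asymptotic normality under a linear superpopulation model and a conjecture on the design. The Gram-Schmidt walk design has a covariance bound \citep{har24}, but trades balance against robustness. The closest work is the sub-isotropic rounding of \citet[Theorem 1.2]{ban19}. Run as long as $2q$ units are undecided, it preserves the balancing equations and satisfies Bernstein's inequality up to an absolute constant. It takes very small steps and solves a semidefinite program for each of them. The existence of some accurate balanced algorithm is therefore known. However, \citet[Section 1.4]{ban19} points out that a plain random walk in the kernel of the constraints does not have his property.

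In this note, we show that the general procedure needs no such modification. With uniformly distributed directions and the usual maximal steps, we prove that
\begin{equation}\label{intro}
V(\hat t_{y\pi})\le C\Big\{V_{po}(y)+(q+\log n)^2\max_k\,(y_k/\pi_k)^2\Big\},
\end{equation}
where $V_{po}(y)$ is the variance under Poisson sampling and $C$ is an absolute constant. The balancing variables and the inclusion probabilities $\pi_k$ are arbitrary. A refined form of (\ref{intro}), Proposition \ref{main}, gives the rate $n^{-1}+(q/n)^{2-2/r}$ under a moment of order $r>2$, for any sampling fraction. We prove a matching lower bound for all implementations. For bounded variables, $q=o(n)$ is thus necessary and sufficient for uniform consistency, and $q=O(\sqrt n)$ for the uniform rate $n^{-1}$. We also find the exact worst-case rate $q/n$ of the fast procedure, and give a variant of it which is optimal for bounded variables. Asymptotic statements refer to a sequence of populations, as in \citet{isa82}, along which $q$ may vary.

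\section{Finite population framework}\label{frame}

Let $U=\{1,\ldots,N\}$, let $\pi\in(0,1]^N$ with $n=\sum_k\pi_k\ge1$, and let $I$ be the vector of sample membership indicators. With $\check y_k=y_k/\pi_k$, we have
\[
\hat t_{y\pi}-t_y=\check y^\top(I-\pi),\qquad V_{po}(y)=\sum_{k\in U}\check y_k^2\,\pi_k(1-\pi_k).
\]
Let $A$ be the $q\times N$ matrix with columns $x_k/\pi_k$, where $x_k$ is the vector of the $q\ge1$ balancing variables. For $p\in[0,1]^N$, the undecided units and the admissible directions are
\[
F(p)=\{k:0<p_k<1\},\qquad L(p)=\{u:Au=0,\ u_k=0\text{ for }k\notin F(p)\}.
\]
For a non-zero $u\in L(p)$, put $\lambda(u)=\max\{t:p+tu\in[0,1]^N\}$ and $w(u)=\lambda(u)\lambda(-u)$. A \emph{step along $u$} moves $p$ to $p+\delta$, where $\delta=\lambda(u)u$ with probability $\lambda(-u)/\{\lambda(u)+\lambda(-u)\}$, and $\delta=-\lambda(-u)u$ otherwise. It decides at least one unit, and
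\begin{equation}\label{step}
E(\delta\mid u)=0,\qquad E(\delta\delta^\top\mid u)=w(u)uu^\top,\qquad w(u)u_k^2\le p_k(1-p_k).
\end{equation}

The flight phase starts at $\pi(0)=\pi$ and takes such steps, $\pi(i+1)=\pi(i)+\delta(i)$, until it reaches a point $\pi^*$ with $L(\pi^*)=\{0\}$. At most $q$ units are then undecided. The landing phase draws $I$ with conditional expectation $\pi^*$. We allow any such landing phase, and count it as one last step. An \emph{implementation} is a rule for the directions and the landing phase which does not use $y$.

Write $E_i$ for the expectation given the past at time $i$. For any martingale in $[0,1]^N$ going from $\pi$ to $I$, the sequence $\pi_k(i)\{1-\pi_k(i)\}$ has conditional expected decrease $E_i\delta_k(i)^2$. Hence it is a supermartingale, and
\begin{equation}\label{energy}
E\sum_i\delta_k(i)^2=\pi_k(1-\pi_k).
\end{equation}

The following assumptions are used only to turn variance inequalities into rates.
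\begin{itemize}
\item[] H1. There is a constant $c_1>0$ such that $\pi_k\ge c_1n/N$ for all $k$.
\item[] H2($r$). There is a constant $C_1$ such that $(N^{-1}\sum_k|y_k|^r)^{1/r}\le C_1$. For $r=\infty$, this means $\max_k|y_k|\le C_1$.
\end{itemize}
The letter $C$ denotes absolute constants, which may change from line to line.

\section{Consistency for the fast procedure}\label{fast}

Suppose that each step of a martingale sampling algorithm moves at most $\mathcal C$ units. The Cauchy-Schwarz inequality gives $\{\check y^\top\delta(i)\}^2\le\mathcal C\sum_k\check y_k^2\delta_k(i)^2$. We sum over the orthogonal increments and use (\ref{energy}). Since $V_{po}(y)\le\sum_ky_k^2/\pi_k$, we obtain the following.

\begin{prop}\label{sparse}
If each step moves at most $\mathcal C$ units, then $V(\hat t_{y\pi})\le\mathcal C\,V_{po}(y)$. Under (H1) and (H2(2)), $\MSE=O(\mathcal C/n)$.
\end{prop}

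This elementary bound contains Proposition 4.1 of \citet{cha14}. It needs neither a bounded variable, nor a positive limiting sampling fraction, nor a condition on the number of steps. In the fast procedure, the direction is supported on the first $q+1$ undecided units, so that $\mathcal C=q+1$.

The factor $q+1$ cannot be improved. Let $\pi_k=f=n/N\le1/2$ and $y_k=1$, and let $N$ be a multiple of $q+1$. Give the units the types $0,1,\ldots,q$ cyclically. The column of $A$ is the $j$-th basis vector for type $j\ge1$, and $-(1,\ldots,1)^\top$ for type $0$. Then $Au=0$ if and only if $u$ has the same sum over all types. The fast procedure selects or rejects consecutive blocks of $q+1$ units independently, so its variance is $(q+1)V_{po}(y)$.

It is customary to sort the file at random beforehand. Suppose that this is done, that $q\le n$ and that $N\ge256n^2$. Let $\xi(i)$ be the common sum of $\pi(i)-\pi$ over a type during the flight phase. It is a martingale, and $\check y^\top\{\pi(i)-\pi\}=(q+1)\xi(i)/f$. Let $N_j(m)$ be the number of units of type $j$ among the first $m$, and let $\tau_m$ be the first time at which at most $q$ of these $m$ units are undecided.

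Until $\tau_m$, no other unit has moved. At $\tau_m$, some type $j$ has no undecided unit among the first $m$, so $fN_j(m)+\xi(\tau_m)$ is an integer. Therefore $\xi(\tau_m)+fm/(q+1)$ is within
\[
\eta_m=f\max_j|N_j(m)-m/(q+1)|
\]
of an integer. The hypergeometric variances give $E\eta_m^2\le f^2m\le1/256$. With $K=\lfloor(q+1)/(2f)\rfloor$, we have $fK/(q+1)\in(1/4,1/2]$, and so
\[
|\xi(\tau_{m+K})-\xi(\tau_m)|\ge1/4-\eta_m-\eta_{m+K}.
\]
This increment has second moment at least $1/64$. Taking $m=0,K,2K,\ldots$ gives $\lfloor N/K\rfloor\ge n/(q+1)$ orthogonal increments, which proves the last assertion below.

\begin{prop}\label{sharp}
In this population, the fast procedure has $\MSE=(q+1)(1-f)/n$. If $q\le n$ and $N\ge256n^2$, it still has $\MSE\ge(q+1)/(64n)$ after a uniformly random sort.
\end{prop}

For bounded variables, the loss is avoided by doubling the window and weighting the directions, as in Algorithm \ref{alg1}. It needs $O(Nq^3)$ operations when the last units are handled by the fast procedure and suppression of variables.

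\begin{algorithm}[htb]
While at least $2q$ units are undecided, repeat:
\begin{enumerate}
\item Compute an orthonormal basis $u_1,\ldots,u_d$ of the vectors in $L(\pi(i))$ supported on the first $2q$ undecided units.
\item Take a step along $u_j$, where $j$ is drawn with probability $\theta/w(u_j)$ and $\theta$ is the normalizing constant.
\end{enumerate}
Finish with any implementation of the cube method.
\caption{A fast procedure with a double window}\label{alg1}
\end{algorithm}

Let $M=\max_k|\check y_k|$. In the loop, $d\ge q$, and (\ref{step}) gives $E_i\{\delta(i)\delta(i)^\top\}=\theta\sum_ju_ju_j^\top$. Hence
\[
E_i\{\check y^\top\delta(i)\}^2\le2qM^2\theta\le2M^2E_i\|\delta(i)\|^2.
\]
The conditional variance left after the loop is at most $q^2M^2$, and (\ref{energy}) yields the next result.

\begin{prop}\label{window}
Under Algorithm \ref{alg1}, $V(\hat t_{y\pi})\le(2n+q^2)\max_k\check y_k^2$. Under (H1) and (H2($\infty$)), $\MSE=O(n^{-1}+q^2/n^2)$.
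\end{prop}

\section{Consistency for the general procedure}\label{general}

In the general procedure, the direction may be any vector of $L(\pi(i))$. Some restriction is needed. For example, with $\pi_k=1/2$, $N$ even and the fixed-size constraint alone, a direction with entries $\pm1$ decides the whole sample by one coin toss. \citet{dev04} obtain directions by projecting a vector on the constraints. We take this vector to be standard normal, so that the direction is uniformly distributed. This is Algorithm \ref{alg2}, where $P_p$ is the orthogonal projection on $L(p)$.

\begin{algorithm}[htb]
While $L(\pi(i))\ne\{0\}$, draw $g\sim\mathcal N(0,P_{\pi(i)})$ and take a step along $g$. Finish with any landing phase.
\caption{The general procedure with uniform directions}\label{alg2}
\end{algorithm}

The difficulty is that the weight $w(g)$ in (\ref{step}) depends on $g$. Near a corner of the cube, rare directions allow long steps, and the covariance of a step can be far from a multiple of $P_p$. We show that the excess is paid for by the decrease of a bounded potential. Each proposition below is proved by the text which precedes it.

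\subsection{A potential function}

Fix $z\in\mathbb R^N$ with $\|z\|\le1$, and $c>0$. Let $\mathcal K$ be the cone of affine functions $\alpha(u)=\sum_k\{a_ku_k+a_k'(1-u_k)\}$ with $a_k,a_k'\ge0$. Define
\[
G_{z,c}(p)=\min_{\alpha,\beta\in\mathcal K}\Big[\|P_p(z-c\nabla\alpha+c\nabla\beta)\|^2+2\log\{1+\alpha(p)\}+2\log\{1+\beta(p)\}\Big].
\]
The minimum is attained, since the coefficients with $k\notin F(p)$ may be set to zero and the criterion is coercive in the others. On the relative interior of each face of the cube, $G_{z,c}$ is an infimum of continuous functions, so it is measurable. Taking $\alpha=\beta=0$ shows that $0\le G_{z,c}\le1$.

Let $(\alpha,\beta)$ be a minimizer, and put $b=P_p(z-c\nabla\alpha+c\nabla\beta)$. Then $\|b\|\le1$, and $1+\alpha(p)$ and $1+\beta(p)$ are less than $2$. The derivative of the criterion in $a_k$ is non-negative:
\[
-2cb_k+2p_k/\{1+\alpha(p)\}\ge0.
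\]
Hence $cb_k\le p_k$. The derivative in $a_k'$ gives $-cb_k\le1-p_k$. The two derivatives for $\beta$ give $-cb_k\le p_k$ and $cb_k\le1-p_k$. Thus $p\pm cb\in[0,1]^N$.

Put $h(t)=\min(t^2,|t|)$. This function increases with $|t|$ and satisfies
\[
h(2t)\le4h(t),\qquad h(t-t')\le4h(t)+4h(t'),\qquad \log(1+t)\le t-h(t)/4\quad(t>-1).
\]
Let $\delta\in L(p)$ be a centred random vector with $p+\delta\in[0,1]^N$. Since $L(p+\delta)\subset L(p)$, using the same pair $(\alpha,\beta)$ at $p+\delta$ gives
\[
G_{z,c}(p+\delta)-G_{z,c}(p)\le2\log\Big\{1+\frac{\nabla\alpha^\top\delta}{1+\alpha(p)}\Big\}+2\log\Big\{1+\frac{\nabla\beta^\top\delta}{1+\beta(p)}\Big\}.
\]
The expectation of the right-hand side is at most $-E\{h(\nabla\alpha^\top\delta)+h(\nabla\beta^\top\delta)\}/8$. Finally, $(z-b)^\top\delta=c(\nabla\alpha-\nabla\beta)^\top\delta$.

\begin{prop}\label{pot}
For each $p$, there is $b\in L(p)$ with $\|b\|\le1$ and $p\pm cb\in[0,1]^N$ such that, for every $\delta$ as above,
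\[
E\,h\{(z-b)^\top\delta/c\}\le32\{G_{z,c}(p)-EG_{z,c}(p+\delta)\}.
\]
\end{prop}

\subsection{The variance of one step}

Let $\delta$ now be a step of Algorithm \ref{alg2} from $p$, with direction $g$. For $D>0$, put
\[
\bar w(u)=\min\{\lambda(u),D\}\min\{\lambda(-u),D\},\qquad\mathcal S=\{\lambda(g)\le D,\ \lambda(-g)\le D\}.
\]
On $\mathcal S$, we have $w(g)=\bar w(g)$. By (\ref{step}), the event $\mathcal S\cap\{|z^\top g|\le1\}$ contributes at most $E\bar w(g)$ to $E(z^\top\delta)^2$. For $R=2^j$ with $j\ge0$, consider the event
\[
\mathcal S_R=\mathcal S\cap\{R<|z^\top g|\le2R\}.
\]
Take $b$ from Proposition \ref{pot} with $c=D/R^2$, and split $\mathcal S_R$ according to the size of $b^\top g$.

Suppose first that $|b^\top g|\le R/2$. Since $\delta$ is a multiple of $g$, we have $|z^\top\delta|\le2|(z-b)^\top\delta|$. Also, $|z^\top\delta|\le2RD=2R^3c$. Therefore
\[
(z^\top\delta)^2\le2R^3c^2h(z^\top\delta/c)\le8D^2R^{-1}h\{(z-b)^\top\delta/c\}.
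\]
This part of $\mathcal S_R$ contributes at most $256D^2R^{-1}\{G_{z,c}(p)-EG_{z,c}(p+\delta)\}$.

Suppose next that $|b^\top g|>R/2$. The function $1/\lambda$, with value $0$ at the origin, is the gauge of the convex set $[0,1]^N-p$ in $L(p)$. It is subadditive and positively homogeneous, and $1/\lambda(\pm b)\le1/c$. So $\gamma=\max(1/\lambda,1/D)$ satisfies $\gamma(u+tb)\le\gamma(u)(1+|t|D/c)$ for all real $t$. As $\bar w(u)=1/\{\gamma(u)\gamma(-u)\}$, we get
\begin{equation}\label{shift}
\bar w(u)\le(1+|t|R^2)^2\,\bar w(u+tb).
\end{equation}
Write $g=g^\perp+\zeta b/\|b\|$, with $\zeta$ standard normal and independent of $g^\perp$. In the present case, $R<2|\zeta|$ and $1/\|b\|<2|\zeta|/R$. For $|\zeta'|\le1$, the number $t=(\zeta'-\zeta)/\|b\|$ thus satisfies $|t|R^2\le4\zeta^2(1+|\zeta|)$. By (\ref{shift}),
\[
\bar w(g)\le C(1+|\zeta|)^6\,\bar w(g^\perp+\zeta'b/\|b\|).
\]
We average over an independent standard normal $\zeta'$ conditioned on $[-1,1]$, and obtain
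\[
E\{\bar w(g);|b^\top g|>R/2\}\le C\,E\{(1+|\zeta|)^6;|\zeta|>R/2\}\,E\bar w(g)\le CR^{-4}E\bar w(g).
\]
By (\ref{step}), this part of $\mathcal S_R$ contributes at most $CR^{-2}E\bar w(g)$. It remains to sum over $R$.

\begin{prop}\label{one}
Let $\|z\|\le1$, $D>0$ and $H_{z,D}=\sum_{j\ge0}2^{-j}G_{z,4^{-j}D}$. Then $0\le H_{z,D}\le2$, and
\[
E\{(z^\top\delta)^2;\mathcal S\}\le C\,E\bar w(g)+256D^2\{H_{z,D}(p)-EH_{z,D}(p+\delta)\}.
\]
The difference in the last braces is non-negative.
\end{prop}

We now bound $E\bar w(g)$ and the contribution of $\mathcal S^c$. Fix positive weights $\omega_k\ge\check y_k^2$. For a non-empty $B\subset F(p)$, let $\check y_B$ be equal to $\check y$ on $B$ and to zero elsewhere, and put
\begin{equation}\label{WQ}
W=\sum_{k\in B}\omega_k,\qquad Q=\sum_{k\in B}\omega_kp_k(1-p_k),\qquad\nu=W/\max_{k\in B}\omega_k.
\end{equation}
Assume that $\nu\ge4q+8$ and $D\ge16Q/W$. By Markov's inequality, the set $J=\{k\in B:p_k(1-p_k)\le2Q/W\}$ has weight at least $W/2$. Let $\sigma_k=-1$ if $p_k\le1/2$, and $\sigma_k=1$ otherwise. The function
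\[
\varphi(u)=\Big\{\sum_{k\in J}\omega_k\max(\sigma_ku_k,0)^2\Big\}^{1/2}
\]
is Lipschitz with constant $(W/\nu)^{1/2}$. Since $\sum_{k\in F(p)}\{1-(P_p)_{kk}\}=|F(p)|-\dim L(p)\le q$, we have
\[
E\varphi(g)^2=\frac12\sum_{k\in J}\omega_k(P_p)_{kk}\ge\frac W4-\frac{qW}{2\nu}.
\]
A $\Lambda$-Lipschitz function of a standard normal vector has variance at most $\Lambda^2$, and falls $t$ below its mean with probability at most $\exp\{-t^2/(2\Lambda^2)\}$ \citep[Theorems 3.20 and 5.6]{bou13}. The first fact gives $E\varphi(g)\ge(W/8)^{1/2}$. By the second, the event
\[
\mathcal E=\{\varphi(g)>\sqrt W/4,\ \varphi(-g)>\sqrt W/4\}
\]
has probability at least $1-2e^{-\nu/200}$.

On $\mathcal E$, some $k\in J$ has $\sigma_kg_k>1/4$, so that $\lambda(g)\le4\min(p_k,1-p_k)\le16Q/W$. The same holds for $-g$, and thus $\mathcal E\subset\mathcal S$. On $\mathcal E$ we also have $W\le16\sum_k\omega_kg_k^2$. On $\mathcal E^c$, we use $\bar w\le D^2$ and the inequality $w(g)(\check y_B^\top g)^2\le|B|Q$, which follows from (\ref{step}) and the Cauchy-Schwarz inequality.

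\begin{prop}\label{clock}
If $\nu\ge4q+8$ and $D\ge16Q/W$, then
\begin{align*}
W\,E\bar w(g)&\le16\sum_{k\in U}\omega_kE\delta_k^2+2WD^2e^{-\nu/200},\\
E\{(\check y_B^\top\delta)^2;\mathcal S^c\}&\le2|B|Q\,e^{-\nu/200}.
\end{align*}
\end{prop}

\subsection{The variance of the estimator}

Put $\Omega=\max_k\omega_k$, $\rho=\Omega/\min_k\omega_k$ and $\kappa=4q+8+800\log\rho$. Let
\[
\bar Q(i)=\sum_{k\in U}\omega_k\pi_k(i)\{1-\pi_k(i)\}.
\]
This is a supermartingale; a weighted sum of the same kind is used by \citet{ban19}. We follow a decreasing set $B$ of active units, with $W$, $Q$ and $\nu$ given by (\ref{WQ}) at the current point. This is only a device for the proof, and does not affect the algorithm. Initially $B=F(\pi)$. Stages $l=1,2,\ldots$ are defined as follows.
\begin{enumerate}
\item While $B\ne\emptyset$ and $\nu<2\kappa$, \emph{set aside} a unit of largest weight, removing it from $B$. If $B$ becomes empty, there are no more stages.
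\item Denote the current values by $B_l,W_l,Q_l$. Follow the algorithm, deleting the decided units from $B$, until $W\le W_l/2$ or $Q\ge2Q_l$. This ends stage $l$.
\end{enumerate}
Before each step of stage $l$, we have
\[
W>W_l/2,\qquad\nu\ge\kappa,\qquad16Q/W\le D_l:=64Q_l/W_l.
\]
In particular $|B|\ge\nu>q$, so the flight phase is not over. Let $\mathcal D$ be the set of units set aside, and let $T_k$ be the time at which $k\in\mathcal D$ is set aside. Then $\hat t_{y\pi}-t_y=Z+Z'$, where
\[
Z=\sum_l\ \sum_{i\text{ in stage }l}\check y_{B_l}^\top\delta(i),\qquad Z'=\sum_{k\in\mathcal D}\check y_k\{I_k-\pi_k(T_k)\}.
\]

We begin with $Z$, which is a sum of martingale increments. Let $m=|F(\pi(i))|$ before a step of some stage. If no unit has yet been set aside, then $m=|B|\le\rho\nu$. Otherwise, fewer than $2\kappa\rho$ units were undecided when the first one was set aside, and so $m\le2\rho\nu$. In both cases $\nu\ge\kappa/2+m/(4\rho)$, and
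\[
e^{-\nu/200}\le\varepsilon_m:=\rho^{-2}e^{-m/(800\rho)},\qquad\sum_{m\ge1}m\varepsilon_m\le C.
\]
In stage $l$, apply Propositions \ref{one} and \ref{clock} with $z=\check y_{B_l}/\sqrt{W_l}$ and $D=D_l$. Note that $\check y_{B_l}^\top\delta(i)=\check y_B^\top\delta(i)$. Writing $H_l=H_{z,D}$, we get
\begin{align*}
E_i\{\check y_{B_l}^\top\delta(i)\}^2\le{}&C\sum_k\omega_kE_i\delta_k(i)^2+2m\varepsilon_m\bar Q(i)\\
&+C\frac{Q_l^2}{W_l}\big\{H_l(\pi(i))-E_iH_l(\pi(i+1))+\varepsilon_m\big\}.
\end{align*}

We sum these three terms over the steps and take expectations. The first gives at most $C\bar Q(0)$, by (\ref{energy}). Each value of $m$ occurs at most once, and it can only occur at the first time when at most $m$ units are undecided. By optional stopping, $E\bar Q\le\bar Q(0)$ at that time, so the second term also gives at most $C\bar Q(0)$. In the third term, $Q_l$, $W_l$ and the function $H_l$ are known at the start of the stage. The differences of $H_l$ telescope in expectation, and $0\le H_l\le2$. Consequently,
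\begin{equation}\label{Z1}
EZ^2\le C\bar Q(0)+C\,E\sum_lQ_l^2/W_l.
\end{equation}

To bound the last sum, let $\Phi(Q,W)=Q-Q^2/W$, with $0/0=0$. On the range $0\le Q\le W/4$, this function is non-negative and non-decreasing in both arguments. Setting a unit aside therefore cannot increase it. Let $(Q',W')$ be the values at the end of stage $l$, and put $t=Q'/Q_l$. Either $W'\le W_l/2$, or $t\ge2$ and $W'\le W_l$. In both cases,
\[
Q'^2/W'\ge(2t-1/2)\,Q_l^2/W_l.
\]
Given the past at the start of the stage, $EQ'\le Q_l$ by optional stopping. Hence, conditionally on this past,
\[
E\Phi(Q',W')\le\Big(1-\frac{2Q_l}{W_l}\Big)EQ'+\frac{Q_l^2}{2W_l}\le\Phi(Q_l,W_l)-\frac{Q_l^2}{2W_l}.
\]
Summing over the stages gives $E\sum_lQ_l^2/W_l\le2\bar Q(0)$. By (\ref{Z1}),
\begin{equation}\label{Z2}
EZ^2\le C\bar Q(0).
\end{equation}

We turn to $Z'$. For $j\ge0$, let class $j$ consist of the units with $4^{-j-1}\Omega<\omega_k\le4^{-j}\Omega$, and let $Z_j'$ be its contribution to $Z'$. When a unit of class $j$ is first set aside, $W<2\kappa4^{-j}\Omega$. So $B$ contains fewer than $8\kappa$ units of this class, and at most $8\kappa$ of them are ever set aside. This gives $|Z_j'|\le8\kappa2^{-j}\sqrt\Omega$.

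Moreover, $E[\{I_k-\pi_k(T_k)\}^2;k\in\mathcal D]\le\pi_k$ by (\ref{energy}). The Cauchy-Schwarz inequality thus gives $EZ_j'^2\le8\kappa4^{-j}\Omega\,n_y$, where $n_y=\sum_{k:y_k\ne0}\pi_k$. By Minkowski's inequality,
\begin{equation}\label{Z3}
EZ'^2\le C\,\Omega\,\kappa\min(\kappa,n_y).
\end{equation}

Finally, let $M\ge\max_k|\check y_k|$ and $0<s\le M$, and choose $\omega_k=\check y_k^2+s^2$. Then $\bar Q(0)\le V_{po}(y)+ns^2$, $\Omega\le2M^2$ and $\rho\le2M^2/s^2$. Inequalities (\ref{Z2}) and (\ref{Z3}) yield the main result.

\begin{prop}\label{main}
There is an absolute constant $C$ with the following property. Let the sample be drawn by Algorithm \ref{alg2}, for any $N$, $\pi$, $q$ and $A$. For any variable $y$, any $M\ge\max_k|\check y_k|$ and any $0<s\le M$,
\begin{equation}\label{eqmain}
V(\hat t_{y\pi})\le C\big\{V_{po}(y)+ns^2+M^2\bar q\min(\bar q,n_y)\big\},\qquad\bar q=q+\log(M/s).
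\end{equation}
In particular, $s=M/\sqrt n$ gives (\ref{intro}), and $s=M$ gives
\begin{equation}\label{bounded}
V(\hat t_{y\pi})\le C(n+q^2)\max_k\check y_k^2.
\end{equation}
\end{prop}

The bound also accounts for the gain due to balancing. Let $y_k'=y_k-x_k^\top\theta$, for any $\theta\in\mathbb R^q$. The variables $y$ and $y'$ have the same error at the end of the flight phase, so that $V(\hat t_{y\pi})\le V(\hat t_{y'\pi})+q^2M^2/4$. Applying (\ref{intro}) to $y'$ replaces the leading term by the Poisson variance of the residuals. This is the form of the variance approximation of \citet{dev05}.

\subsection{Rates of consistency}

Assume (H1), (H2($r$)) and $q\le n$. The constants in the $O(\cdot)$ terms may depend on $c_1$, $C_1$ and $r$. For $r=\infty$, inequality (\ref{bounded}) gives $\MSE=O(n^{-1}+q^2/n^2)$.

For $2<r<\infty$, put $v_k=n\check y_k/N$. Then $\MSE=n^{-2}V(v^\top I)$ and $\sum_k\pi_k|v_k|^r=O(n)$. Let $v^{(0)}$ be the restriction of $v$ to $\{|v_k|\le1\}$, and let $v^{(j)}$ be its restriction to $\{2^{j-1}<|v_k|\le2^j\}$ for $j\ge1$. The sum $n_j$ of the $\pi_k$ over the $j$-th set is $O(n2^{-jr})$. Apply (\ref{eqmain}) to $v^{(j)}$ with $M=2^j$ and $s=2^{-j}$. Since $\bar q\le q+2j$, we have $\bar q\min(\bar q,n_j)\le4q\min(q,n_j)+4jn_j$, and so
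\[
V(v^{(j)\top}I)^{1/2}=O\Big[\sqrt{n(j+1)}\,2^{-j(r/2-1)}+\sqrt n\,2^{-j}+\min\big\{2^jq,\sqrt{qn}\,2^{-j(r/2-1)}\big\}\Big].
\]
The first two terms sum to $O(\sqrt n)$. Splitting the last sum at $2^j=(n/q)^{1/r}$ shows that it is $O\{q(n/q)^{1/r}\}$. Minkowski's inequality then gives part (i) below.

For $r=2$, suppose that $n/N$ is bounded away from zero, so that $\sum_k\check y_k^2=O(n)$. Put $q'=q+\log n$. Only $O(q')$ units have $\check y_k^2>n/q'$, and their contribution has variance $O(q'n)$ by the Cauchy-Schwarz inequality. By (\ref{intro}), the same is true for the other units.

\begin{prop}\label{rates}
Assume (H1), (H2($r$)) and $q\le n$, and let the sample be drawn by Algorithm \ref{alg2}.
\begin{itemize}
\item[(i)] If $2<r\le\infty$, then $\MSE=O\{n^{-1}+(q/n)^{2-2/r}\}$.
\item[(ii)] If $r=2$ and $n/N$ is bounded away from zero, then $\MSE=O\{(q+\log n)/n\}$.
\end{itemize}
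In both cases, the Narain-Horvitz-Thompson estimator is consistent in mean square when $n\to\infty$ and $q=o(n)$.
\end{prop}

\section{Necessary conditions for mean-square consistency}\label{lower}

Equality constraints can force many units to move together, as in the example of \citet[Section 1.4]{ban19}. We adapt this idea to small sampling fractions and to a fixed sample size. Let $\pi_k=f=n/N\le1/2$, let $2\le q\le n$, and put $a=\lfloor q/2\rfloor$. Take $2a$ disjoint groups $U_1,\ldots,U_{2a}$ of $\lfloor1/(2f)\rfloor$ units each. The $\pi_k$ sum to the same number $\mu\in(1/4,1/2]$ in each group. With $\sigma_j=(-1)^j$, let $Au=0$ stand for the equations
\[
\sum_{k\in U}u_k=0,\qquad\sigma_j\sum_{k\in U_j}u_k=\sigma_1\sum_{k\in U_1}u_k\quad(j=2,\ldots,2a),
\]
one of them being repeated if $q$ is odd.

At the end of the flight phase, $\sum_{k\in U_j}\pi_k^*=\mu+\sigma_j\xi$ for some random $\xi$. If $|\xi|<\mu$, all these sums lie in $(0,1)$, so each group contains an undecided unit. The vector equal to $\sigma_j$ at one such unit of $U_j$ for each $j$, and to zero elsewhere, then belongs to $L(\pi^*)$. This is impossible, so $|\xi|>1/4$ almost surely.

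For $2\le r\le\infty$, take $y_k=\sigma_j(n/q)^{1/r}$ on $U_j$, and $y_k=0$ outside the groups. The groups contain at most $qN/(2n)$ units, so (H2($r$)) holds with $C_1=1$. The landing phase can only add variance, and $2a\ge2q/3$. Hence
\[
\MSE\ge n^{-2}(n/q)^{2/r}(2a)^2E\xi^2\ge(q/n)^{2-2/r}/36.
\]
On the other hand, for any design with these inclusion probabilities, the average of $\MSE$ over $y\in\{-1,1\}^N$ is $(1-f)/n\ge1/(2n)$. This second bound is enough when $q=1$. Taking the larger of the two bounds gives our last result.

\begin{prop}\label{low}
Let $1\le q\le n\le N/2$, $\pi_k=n/N$ and $2\le r\le\infty$. There is a matrix $A$, which includes the fixed-size constraint, such that for every implementation of the cube method, some variable $y$ satisfies (H2($r$)) with $C_1=1$ and
\[
\MSE\ge\frac1{38}\big\{n^{-1}+(q/n)^{2-2/r}\big\}.
\]
\end{prop}

Algorithm \ref{alg2} is therefore rate-optimal in the worst case for every $r>2$, and Algorithm \ref{alg1} is so for $r=\infty$. For $2<r<\infty$, the rate $n^{-1}$ can be guaranteed if and only if $q=O(n^{(r-2)/(2r-2)})$. For bounded variables, the condition is $q=O(\sqrt n)$. The fast procedure guarantees this rate only for bounded $q$, by Proposition \ref{sharp}, although Proposition \ref{sparse} shows that it is rate-optimal for $r=2$. The lower bound uses the fact that the flight phase is completed, and it does not apply to designs which relax the balancing equations earlier. We do not know whether the term $\log n$ can be removed from (\ref{intro}) and from Proposition \ref{rates}(ii).

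\end{document}
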